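# Gradient-free Learning in Non-monotone Games with Arbitrary Reward Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave games in which players observe only their own rewards, and observe them late. Héliou, Mertikopoulos and Zhou proved that play can converge to Nash equilibrium if the game is strictly monotone and the delays are $o(t^\alpha)$ for a known $\alpha<1$. We remove both restrictions. If each player knows a smoothness bound for their own payoff, a deterministic policy converges to a Nash equilibrium in every smooth concave game with a totally disconnected (for example, finite) equilibrium set. The delays may be unknown, player-specific and adversarial, provided that each one is finite. A randomized version has regret $\tilde O(T^{3/4}+\sqrt{T\bar d_T})$, where $\bar d_T$ bounds the delays up to round $T$, and converges almost surely in strictly monotone games under arbitrary finite delays.

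## 1. Introduction

Competing bidders seldom learn the outcome of a campaign at the same time. One may record a sale within minutes, while another waits for weeks, and neither knows how far behind the other is. A learner who sees no change in their opponents therefore cannot tell whether they are satisfied or still uninformed. Gradient methods avoid this ambiguity by moving slowly enough for everyone to keep up, which requires a bound on everyone's delays.

**Context.** We work in the model of Héliou, Mertikopoulos and Zhou (2020), where the reward of round $t$ is revealed $d_t$ rounds later. For $d_t=o(t^\alpha)$ with $\alpha<1$, their GOLD policy, tuned to $\alpha$, has regret $\tilde O(T^{3/4}+T^{2/3+\alpha/3})$. Their Theorem 2 gives almost sure convergence of play in games satisfying Rosen's diagonal strict concavity condition. This leaves two questions. *Does convergence require any growth condition on the delays? If not, does it require monotonicity?*

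**Our contributions.** The answer to both questions is no. We construct a policy, *payoff-based asynchronous coalition testing* (PACT), whose actual sequence of play converges under every pattern of finite delays, in every smooth concave game without a connected continuum of equilibria.

Each player explores a shrinking window of actions. Players who affect each other's rewards use this dependence to agree on smaller windows. Shrinking a window may destroy that dependence, so a group separates only after checking that each part can finish on its own. A degree argument shows that a suitable next step always exists.

We then combine PACT with gradient ascent. The combination improves the regret bound of GOLD and converges in all strictly monotone games, again with no growth condition on the delays. In the full class of games, it converges at the price of an arbitrarily small average regret.

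**Related work.** Bravo, Leslie and Mertikopoulos (2018) proved payoff-based convergence in strictly monotone games without delays, and Zhou et al. (2017) treated delayed gradients. The closest successor to GOLD is due to Huang and Hu (2023). They cover pseudo-monotone plus games when delays are either bounded, or $O(t^\alpha)$ and identical across players, and they leave growing heterogeneous delays open. Their class allows a continuum of equilibria, so it is not contained in ours. Esposito et al. (2026) allow arbitrary delays with gradient feedback, and bound regret and the duality gap of averaged play in terms of the outstanding feedback.

The regret bound of GOLD was improved by Bistritz et al. (2022), Wan et al. (2024), and Ryabchenko, Attias and Roy (2026). The last of these obtain $O(T^{3/4}+(\sum_t d_t)^{1/2})$. Our regret rate is thus not new. What we add is its compatibility with convergence under arbitrary delays.

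Several of our tools are borrowed. Testing and coordinated search appear in uncoupled learning for finite games (Foster and Young, 2003, 2006; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007; Babichenko, 2012). The voting routine adapts atomic commit protocols (Gray, 1978; Skeen, 1981). Subdividing sets of nonzero degree is a classical way to locate zeros (Kearfott, 1979), and Lemma A.4 uses the idea of Browder's (1960) continuation theorem. The gradient routine uses the estimator of Flaxman, Kalai and McMahan (2005) and the blocking idea of Wan et al.

## 2. The model

### 2.1. The general framework

An agent has a compact convex action set $\mathcal X\subseteq[-1,1]^n$ containing a known ball with center $b$ and radius $r>0$. Playing $X_t$ in round $t$ generates the reward $\hat u_t=u_t(X_t)$. As in Héliou et al., this number is observed exactly, with its time stamp, at the end of round $t+d_t$.

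**Assumption 1.** The functions $u_t$ are concave and uniformly bounded, with gradients $V_t$ that are uniformly bounded and uniformly Lipschitz.

**Assumption 2.** Every delay $d_t$ is finite.

The decision to release a reward may depend on the entire history so far. In the *unilateral* setting, the sequence $(u_t)$ is arbitrary but fixed in advance.

### 2.2. Multi-agent considerations

In a game, each player $i=1,\dots,N$ has an action set $\mathcal X^i\subseteq[-1,1]^{n^i}$ as above and their own finite delays $d_t^i$. We put $\mathcal X=\prod_i\mathcal X^i$ and $n=\sum_i n^i$. The payoff $u^i:\mathcal X\to\mathbb R$ is continuous, and concave in $x^i$. Its individual gradient $V^i=\nabla_{x^i}u^i$ is $\beta^i$-Lipschitz on $\mathcal X$. We call this a *smooth concave game*.

Player $i$ knows the round number, their index, the dimensions $n^1,\dots,n^N$, the set $\mathcal X^i$ and the bound $\beta^i$. They observe nothing except their own delayed rewards.

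We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\Pi,\Pi^i$ for the Euclidean projections onto $\mathcal X,\mathcal X^i$. Diameters are taken in the maximum norm. A superscript $S$ selects the blocks of a coalition $S$, and $-S$ selects the other blocks.

### 2.3. Regret and equilibrium

The mean regret is
$$\overline{\mathrm{Reg}}(T)=\max_{p\in\mathcal X}\mathbb E\sum_{t\le T}[u_t(p)-u_t(X_t)].$$
A profile $x$ is a Nash equilibrium if and only if $\langle V^i(x),p-x^i\rangle\le0$ for all $i$ and all $p\in\mathcal X^i$. Equilibria always exist. Their set is *totally disconnected* if it has no connected subset with more than one point. Every finite or countable set has this property.

A game is *variationally stable* (cf. Mertikopoulos and Zhou, 2019) if there are $x_*\in\mathcal X$ and weights $\lambda^i>0$, summing to one, such that
$$\Psi(x):=\sum_i\lambda^i\langle V^i(x),x_*^i-x^i\rangle>0\qquad\text{for all }x\ne x_*. \tag{VS}$$
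Diagonal strict concavity (Rosen, 1965) implies (VS), and (VS) implies that $x_*$ is the only equilibrium.

**Example 2.1.** Let all action sets be $[-1,1]$. The game $u^1=x^1x^2$, $u^2=x^2x^3$, $u^3=-x^3x^1$ of Jordan (1993) has the origin as its only equilibrium, and the origin is unstable for gradient play. The game $u^1=u^2=x^1x^2$ has three equilibria. Neither game satisfies (VS), and Theorem 1 covers both.

## 3. The PACT algorithm

### 3.1. Payoff-based measurements

Let $\Omega=[-2,2]^n$. For $x\in\Omega$, put $\bar x=\Pi(x)$ and define the *residual*
$$F^i(x)=\frac{x^i-\Pi^i(\bar x^i+V^i(\bar x))}{(2+\beta^i)\sqrt n}.$$
The map $F$ is $1$-Lipschitz in the maximum norm, and its zeros are exactly the Nash equilibria.

A *measurement at $x$ with accuracy $h\le1$* takes $n+N$ rounds. Let $\delta=h/(2\sqrt n)$. Each player $i$ in turn plays $y=(1-\delta)\bar x^i+\delta b^i$ and then $y+\delta r^ie_a$ for $a=1,\dots,n^i$, while every other player $j$ plays $\bar x^j$. Player $i$'s *reading* is obtained by substituting the resulting difference quotients for $V^i(\bar x)$ in $F^i(x)$. It is a deterministic function of $x$ and $h$.

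A *box* is a product of nondegenerate compact intervals with rational endpoints. Play proceeds in stages $k=1,2,\dots$ of predetermined lengths. During stage $k$, player $i$ holds a box $B_k^i$, called their *window*, with $B_1^i=\Omega^i$. Let $[x]_k$ be the projection of $x$ onto $B_k=\prod_iB_k^i$. Put $h_k=2^{-k}$ and consider the grid $\Omega\cap h_k\mathbb Z^n$. A stage has two parts, both with accuracy $h_k$.

1. **Survey.** For each grid point $w$, the players measure at $[w]_k$. Player $i$'s readings form a table $\hat F_k^i(w)$, extended to $\Omega$ by rounding each coordinate down to the grid.
2. **Broadcast.** Each player holds a message of $(2N+1)k$ bits. Take each sender $j$, each ordered pair $(w,w')$ of grid points differing only in block $j$, and each bit of $j$'s message. The players measure at $[w]_k$ if the bit is $0$, and at $[w']_k$ if it is $1$.

To take part, a player needs only their own window and message. We say that $i$ *hears* $j$ at stage $k$ if $\hat F_k^i(w)\ne\hat F_k^i(w')$ for some pair differing only in block $j$. In that case $i$ decodes $j$'s message from the first such pair, taking a bit to be $0$ exactly when the reading equals $\hat F_k^i(w)$. Tables and messages become available once all of that player's rewards from the stage have arrived.

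### 3.2. Proposals

Let $B^S$ be a box for a coalition $S$, and let $\Phi:B^S\to\mathbb R^S=\prod_{i\in S}\mathbb R^{n^i}$ be continuous. For $\epsilon\ge0$, the *influence graph* $\Gamma_\epsilon(\Phi,B^S)$ has vertex set $S$. It has an edge $j\to i$, for $j\ne i$, if $|\Phi^i(y)-\Phi^i(y')|>\epsilon$ for some $y,y'\in B^S$ differing only in block $j$. A graph with one vertex counts as strongly connected.

An *arrangement* of $S$ is a box $Q^S$ together with a partition of $S$ into *teams*. It is *$\epsilon$-viable for $\Phi$* if each team $C$ has an open set $R^C\subseteq Q^C$ such that, for all $z\in Q^{S\setminus C}$:

- **(V1)** $|\Phi^C(\cdot,z)|>\epsilon$ on $\partial R^C$, and $\deg(\Phi^C(\cdot,z),R^C)\ne0$;
- **(V2)** $\Gamma_\epsilon(\Phi^C(\cdot,z),Q^C)$ is strongly connected.

Here $\deg$ is the Brouwer degree at $0$. *Viable* means $0$-viable. Thus, whatever the other teams do in their boxes, each team has a solution in its own box and its members can communicate.

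A *proposal* consists of a nonempty coalition $S$, a box $P^S\subseteq\Omega^S$, an arrangement of $S$ with box $Q^S$, a polynomial map $\varphi:\mathbb R^S\to\mathbb R^S$ with rational coefficients, and a rational $\epsilon>0$. These must satisfy:

- **(P1)** $Q^S\subseteq P^S$ and $\operatorname{diam}Q^S\le\frac12\min_{i\in S}\operatorname{diam}P^i$;
- **(P2)** $\Gamma:=\Gamma_{4\epsilon}(\varphi,P^S)$ is strongly connected;
- **(P3)** the arrangement is $4\epsilon$-viable for $\varphi$.

The proposal suggests moving from $P^S$ to $Q^S$, on the hypothesis that $\varphi$ describes the coalition's residuals. There are countably many proposals. Fix a sequence $\pi_1,\pi_2,\dots$ in which each occurs infinitely often. It depends only on $n^1,\dots,n^N$.

### 3.3. Voting with delayed, payoff-based feedback

Initially every player is a team of one. Each player keeps a growing record of statements of the forms $\mathsf{yes}(m,j)$, $\mathsf{ready}(m,j)$ and $\mathsf{failed}(m)$. Their message at stage $k$ indicates which statements with $m\le k$ are in the record.

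Between stages, the player adds all newly decoded statements to the record and advances as far as possible through Algorithm 1. Stages continue while a player waits. In ballot $m$, a player *detects a break* if they have the table of some stage $k\ge m$ at which they do not hear one of their in-neighbors in $\Gamma$.

> **Algorithm 1: ballot $m$, as seen by player $i$.** Ballots are handled in the order $m=1,2,\dots$, and the symbols refer to $\pi_m$.
>
> 1. **Vote.** Wait for the table $\hat F_m^i$. If $i\notin S$, leave the ballot. Otherwise vote yes if the current window is $P^i$, the current team is contained in $S$, and
> $$|\hat F_m^i(x)-\varphi^i(x^S)|\le\epsilon-2h_m\quad\text{for all }x\in\Omega\text{ with }x^S\in P^S. \tag{1}$$
> After a yes, record $\mathsf{yes}(m,i)$. After a no, record $\mathsf{failed}(m)$ and leave.
> 2. **Confirm.** If the record contains $\mathsf{yes}(m,j)$ for all $j\in S$, record $\mathsf{ready}(m,i)$ and go to step 3. If instead it contains $\mathsf{failed}(m)$, or a break is detected, record $\mathsf{failed}(m)$ and leave. Otherwise keep waiting.
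> 3. **Move.** Wait until the record contains $\mathsf{ready}(m,j)$ for all $j\in S$, or a break is detected. Then record all these statements, adopt the window $Q^i$ and the proposed team, and leave.

### 3.4. Anchored gradient play

To control regret, we run PACT only in the rounds $1,4,9,\dots$. The other rounds are renumbered consecutively and divided into epochs $\ell=1,2,\dots$ of length $H=16^\ell$. A player's *anchor* $c$ for an epoch is their latest PACT action before it begins. We omit the player index.

Let $\delta=H^{-1/4}$. In each round the player has a *pivot* $Y_t\in\mathcal X$, draws $Z_t$ independently and uniformly from the unit sphere, and sets
$$X_t=(1-\delta)Y_t+\delta(b+rZ_t),\qquad \hat V_t=\frac{n}{\delta r}\,\hat u_tZ_t.$$

An epoch consists of *phases*, each divided into blocks of a common length $K$. The first phase has $K=\sqrt H$. Within a phase, let $g_a$ be the mean of $\hat V_t$ over block $a$, and define
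$$\eta=\ell^{-1}\sqrt{K/H},\qquad W_0=W_1=c,\qquad W_{a+1}=\Pi(W_a+\eta g_a).$$
The pivot in block $a$ is $W_{a-1}$. If a reward from block $a-2$ is missing when block $a\ge3$ is due to start, the player instead begins a new phase from the anchor, with block length $2K$.

The policy also has a *tolerance* $\kappa\ge0$. For $\kappa=0$ it is as just described. For $\kappa>0$, each epoch starts with a *resting period*, in which the pivot is $c$ and blocks have length $H^{3/4}$. The phases begin only when a fully received resting block has a mean $g$ with $\max_{p\in\mathcal X}\langle g,p-c\rangle>\kappa$. We call this policy *anchored PACT*.

## 4. Analysis and guarantees

### 4.1. Statement and discussion of main results

**Theorem 1.** *Consider a smooth concave game whose equilibrium set is totally disconnected. If all players follow PACT, then for every pattern of finite delays the sequence of play converges to a Nash equilibrium.*

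The conclusion covers every round, including those spent on exploration and signalling. The limit may depend on the delays. The only requirement on them is that each reward eventually arrives.

**Theorem 2.** *Anchored PACT with tolerance $\kappa$ has the following properties.*

*(a) In the unilateral setting, if $d_t\le\bar d_T$ for all $t\le T$, where $\bar d_T$ is deterministic and unknown to the agent, then*
$$\overline{\mathrm{Reg}}(T)\le\kappa T+O\Big(\big(T^{3/4}+\sqrt{T\bar d_T}\,\big)\log T\Big).$$

*(b) If all players use $\kappa=0$ and the game satisfies (VS), then play converges to $x_*$ almost surely, for arbitrary finite delays.*

*(c) If all players use $\kappa>0$ and the equilibrium set is totally disconnected, then play converges to a Nash equilibrium almost surely, for arbitrary finite delays.*

For $\kappa=0$ and $d_t=O(t^\alpha)$, part (a) replaces the exponent $2/3+\alpha/3$ of GOLD by $(1+\alpha)/2$. Part (b) removes the delay hypothesis from its convergence theorem, for the same policy.

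PACT uses player indices, dimensions and the bounds $\beta^i$, which GOLD does not need. Under the hypotheses of Héliou et al., and somewhat beyond them, we can dispense with this information.

**Corollary 3.** *Take $\kappa=0$, omit the PACT rounds, and let each anchor after the first be the player's mean pivot in the previous epoch. This policy uses no information about the game or the delays beyond the player's own action set. It satisfies Theorem 2(a), and it converges almost surely in every game satisfying (VS) whenever $d_t^i=o(t/\log^2t)$ for all $i$.*

Theorem 1 concerns what can be learned. PACT relies on exact rewards and exhaustive enumeration, and we claim no efficiency for it.

### 4.2. Analysis and sketch of proof

**Delay analysis.** If all members of a coalition vote yes, test (1) guarantees that they can communicate until one of them moves. Nobody moves before everybody knows the outcome. Later silence therefore cannot be mistaken for failure, and either all members move or none does (Appendix B).

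**Regret analysis.** Within a phase, the player runs gradient ascent with a lag of one block. Block lengths grow only when the delays force them to, so the cost of all phases is a geometric sum (Appendix C).

**Game-theoretic analysis.** Suppose some players eventually stop moving. Fix the others at their limits, and take a strongly connected group that the remaining idle players do not influence. Viability provides this group with a set of nonzero degree. Proposition A.5 turns that set into a smaller viable arrangement, which the group eventually approves. This contradiction proves Theorem 1.

For Theorem 2(b), the players' step sizes may differ by unbounded factors. We show that a player can leave a neighborhood of $x_*$ only after a strictly slower player has left a smaller one. With $N$ players, such a chain cannot continue (Appendix D).

## 5. Concluding remarks

With exact, time-stamped rewards and a known smoothness bound, equilibrium learning needs neither monotonicity nor a bound on the delays. Our proof does not cover noisy rewards or connected continua of equilibria. We also do not know whether, under arbitrary delays, the smoothness bound can be dropped or exact no-regret can be achieved in the full class of Theorem 1.

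## Appendix A. Auxiliary results

**Lemma A.1.** *A measurement at $x$ with accuracy $h$ uses feasible profiles within $h$ of $\bar x$, and gives readings within $h$ of $F^i(x)$. Consequently,*
$$|\hat F_k^i(x)-F^i([x]_k)|\le2h_k\qquad\text{for all }x\in\Omega. \tag{2}$$

*Proof.* Each probe has the form $(1-\delta)\bar x^i+\delta v$ with $v\in\mathcal X^i$. It is therefore feasible and within Euclidean distance $2\sqrt n\,\delta=h$ of $\bar x^i$. By the mean value theorem, each difference quotient has error at most $\beta^ih$. Projections are nonexpansive, so the reading has error at most $\sqrt n\beta^ih/((2+\beta^i)\sqrt n)\le h$. Rounding to the grid adds at most $h_k$. ∎

We use the standard properties of the Brouwer degree (Deimling, 1985, Chapter 1). It is defined on bounded open sets whose boundary contains no zero, and a nonzero degree implies a zero. It is additive over disjoint open subsets containing all zeros, invariant under homotopies with no boundary zeros, and multiplicative for Cartesian products. If $0$ is a regular value, it is the sum of the signs of the Jacobian determinants at the zeros.

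**Lemma A.2.** *(i) A viable arrangement is $\epsilon$-viable for all small $\epsilon>0$. If $\Gamma_0(\Phi,B)$ is strongly connected, so is $\Gamma_\epsilon(\Phi,B)$ for all small $\epsilon>0$.*

*(ii) Suppose $|\Phi-\Phi'|\le\epsilon'\le\epsilon/2$ everywhere. Then $\Gamma_\epsilon(\Phi,B)\subseteq\Gamma_{\epsilon-2\epsilon'}(\Phi',B)$. An arrangement that is $\epsilon$-viable for $\Phi$ is $(\epsilon-2\epsilon')$-viable for $\Phi'$, with the same sets $R^C$.*

*Proof.* (i) The function $|\Phi^C|$ has a positive minimum on $\partial R^C\times Q^{S\setminus C}$. Strong connectivity is witnessed by finitely many strict inequalities. In (V2), these persist with a positive margin near each $z$, and finitely many such neighborhoods cover $Q^{S\setminus C}$.

(ii) Use the triangle inequality and the linear homotopy from $\Phi$ to $\Phi'$. ∎

Call a pair $(\Phi,R)$ *good* if $R$ is bounded and open, $\Phi$ is continuous on $\bar R$ with no zero on $\partial R$, $\deg(\Phi,R)\ne0$, and the zero set of $\Phi$ in $R$ is totally disconnected.

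A compact totally disconnected metric space splits into finitely many disjoint compact sets of arbitrarily small diameter. By thickening these, we can cover the zeros of a good pair by finitely many disjoint open subsets of $R$ of diameter less than any given $\rho>0$. Their boundaries contain no zeros. We call this a *$\rho$-cover*.

**Lemma A.3.** *If $(\Phi,R)$ is good, there is a zero $y\in R$ such that every neighborhood of $y$ contains an open $R'\subseteq R$ with $(\Phi,R')$ good.*

*Proof.* By additivity, some member of a $1/k$-cover has nonzero degree and contains a zero $y_k$. Take any accumulation point of $(y_k)$. ∎

The next lemma handles a group of players that the others do not influence. For an open set $O$, write $O(p)=\{q:(p,q)\in O\}$.

**Lemma A.4.** *Let $\Phi(p,q)=(f(p),g(p,q))$ be continuous on a box $B'\times B''$, where $f$ and $g$ have the dimensions of $p$ and $q$. Suppose $(\Phi,R)$ is good for some $R\subseteq B'\times B''$. Then there is an open $A\subseteq B'$ such that $(f,A)$ is good and $(g(p,\cdot),R(p))$ is good for every zero $p\in A$ of $f$.*

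*Proof. Step 1: degrees of slices.* For open $O\subseteq R$, let $D_O$ be the set of $p\in B'$ such that $g(p,q)\ne0$ whenever $(p,q)\in\partial O$. For $p\in D_O$, put
$$\nu_O(p)=\deg(g(p,\cdot),O(p)),$$
with value $0$ on an empty slice.

The set $D_O$ is relatively open in $B'$, and $\nu_O$ is locally constant. To see this, fix $p_0\in D_O$. Choose an open set $E$ that contains the zeros of $g(p_0,\cdot)$ in $O(p_0)$ and satisfies $\{p_0\}\times\bar E\subseteq O$. By compactness, for $p$ near $p_0$ we have $\{p\}\times\bar E\subseteq O$, and every zero $(p,q)\in\bar O$ of $g$ has $q\in E$. Thus $p\in D_O$ and $\nu_O(p)=\deg(g(p,\cdot),E)$, which is constant near $p_0$.

All zeros of $f$ lie in $D_R$. For an integer $k\ne0$, let $A_k=\{p\in D_R:\nu_R(p)=k\}$. This set lies in the projection of $R$, hence in the interior of $B'$, so it is open. By local constancy, $\partial A_k$ does not meet $D_R$.

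*Step 2: a product formula.* Choose a compact relative neighborhood $L\subseteq D_R$ of $f^{-1}(0)$. Choose $\theta>0$ with $|f|>\theta$ on $B'\setminus L$ and $|g|>\theta$ on $\partial R\cap(L\times B'')$. By the theorems of Weierstrass and Sard, there is a polynomial map $(f_1(p),g_1(p,q))$ within $\theta$ of $\Phi$ such that $0$ is a regular value of both $f_1$ and $(f_1,g_1)$.

This replacement preserves $\deg(\Phi,R)$, each $\deg(f,A_k)$, and $\nu_R(p)$ for $p\in L$. All zeros of $f_1$ in $B'$ lie in $L$. Since the Jacobian is block triangular,
$$\deg(\Phi,R)=\sum_{p\in B':\,f_1(p)=0}\operatorname{sgn}\det Df_1(p)\;\nu_R(p)=\sum_{k\ne0}k\deg(f,A_k).$$
Hence some $A=A_k$ with $k\ne0$ has $\deg(f,A)\ne0$. If $p\in A$ and $f(p)=0$, then the zeros of $g(p,\cdot)$ in $R(p)$ form a slice of the zero set of $\Phi$. So $(g(p,\cdot),R(p))$ is good.

*Step 3: total disconnectedness.* Suppose $f$ vanishes on a connected set $\Lambda\subseteq A$ of diameter $\rho>0$. Take a $\rho$-cover $O_1,\dots,O_l$ for $(\Phi,R)$. Then $\Lambda\subseteq D_{O_a}$ for each $a$, so $\nu_{O_a}$ is constant on $\Lambda$. The constant is $0$, because $O_a(p)$ is empty for some $p\in\Lambda$. Additivity gives $k=\nu_R(p)=\sum_a\nu_{O_a}(p)=0$ for $p\in\Lambda$, a contradiction. ∎

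**Proposition A.5.** *Let $\Phi:B^S\to\mathbb R^S$ be continuous on a box, and suppose $(\Phi,R)$ is good for some $R\subseteq B^S$. For every $\rho>0$, there is an arrangement of $S$, viable for $\Phi$, whose box lies in $B^S$ and has diameter at most $\rho$.*

*Proof.* We use induction on $|S|$. By Lemma A.3, we may shrink $B^S$ and $R$ so that $\operatorname{diam}B^S\le\rho$. If $\Gamma_0(\Phi,B^S)$ is strongly connected, take this box and the single team $S$. This includes the case $|S|=1$.

Otherwise, some proper nonempty $U\subset S$ has no incoming edge from $D=S\setminus U$. Changing one block at a time shows that $\Phi(p,q)=(f(p),g(p,q))$ on $B^U\times B^D$. Let $A$ be given by Lemma A.4, and let $p\in A$ be given by Lemma A.3 applied to $(f,A)$.

By induction, $D$ has an arrangement inside $B^D$ that is viable for $g(p,\cdot)$. By Lemma A.2, it remains viable, with the same sets $R^C$, for every $g(p',\cdot)$ with $p'$ in a small box $B'\subseteq B^U$ having $p$ in its interior.

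By the choice of $p$, this box contains an open $A'$ with $(f,A')$ good. By induction, $U$ has an arrangement inside $B'$ that is viable for $f$. The two arrangements together are viable for $\Phi$. ∎

## Appendix B. Properties of the voting routine

A ballot *passes* if all members of its coalition vote yes. Windows only shrink, so $B_\infty=\bigcap_kB_k$ is a nonempty product of compact intervals.

**Lemma B.1.** *Every player eventually leaves every ballot. If ballot $m$ does not pass, nobody moves in it. If it passes, all members of $S$ move, and*
$$|F^S(y,z)-\varphi(y)|\le\epsilon\qquad\text{for all }y\in P^S,\ z\in B_m^{-S}. \tag{3}$$

*Proof.* By induction on $m$ and finiteness of the delays, all members eventually vote in ballot $m$, and all nonmembers leave it.

A member who waits forever never detects a break. Such a member hears every in-neighbor in $\Gamma$ at every stage $k\ge m$, and so eventually acquires every statement that these neighbors record.

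Suppose somebody votes no. Then nobody reaches step 3, and every member who leaves records $\mathsf{failed}(m)$. The members who wait forever thus form a proper subset of $S$ that is closed under taking in-neighbors. By (P2), this subset is empty.

Now suppose everybody votes yes. Each member $j$ votes after stage $m$ while holding $P^j$. Their window therefore contains $P^j$ at all times before they leave the ballot, including stage $m$. Combining (1) and (2) gives (3). Test (1) also gives $\epsilon\ge2h_m$.

Consider a stage $k\ge m$ before any member has left, and an edge $j\to i$ of $\Gamma$ with witnesses $y,y'\in P^S$. For $z\in B_k^{-S}$, both $(y,z)$ and $(y',z)$ lie in $B_k$. By (3),
$$|F^i(y,z)-F^i(y',z)|>2\epsilon\ge4h_k.$$
By (2), $i$ hears $j$ at this stage. So no break occurs before some member leaves, and $\mathsf{failed}(m)$ is not recorded before then either.

If nobody left, all $\mathsf{yes}$ statements and then all $\mathsf{ready}$ statements would spread through $\Gamma$, and somebody would leave after all. The first member to leave must hold every $\mathsf{ready}$ statement. At that time all members are already in step 3, from which they can leave only by moving. Each mover records all $\mathsf{ready}$ statements. The members who wait forever again form a proper subset closed under taking in-neighbors, so there are none. ∎

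A coalition whose ballot passes is a union of current teams. By induction, the teams that players hold on leaving any given ballot form a partition, and the members of a team make their next move in the same ballot.

**Lemma B.2.** *Let $C$ be any team that is ever formed, including an initial team, and let $Q^C$ be its box. There is an open $R^C\subseteq Q^C$ such that $F^C(\cdot,z)$ satisfies (V1) and (V2) with $\epsilon=0$ for every $z\in B_\infty^{-C}$.*

*Proof.* For an initial team $\{i\}$, take the interior of $\Omega^i$. On a face $x_a^i=\pm2$, the coordinate $F_a^i$ has the sign of $x_a^i$. The linear homotopy to the identity therefore shows that the degree is $1$.

For a team formed in ballot $m$, we have $B_\infty^{-S}\subseteq B_m^{-S}$. Since all members move, we also have $B_\infty^S\subseteq Q^S$. The claim follows from (3), (P3) and Lemma A.2(ii). ∎

## Appendix C. Regret analysis

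Below, $C_0$ denotes a constant that may change from line to line and does not depend on the epoch or the delays.

For a smooth function $u$, a radius $s>0$ and $Z$ uniform on the unit sphere, $(n/s)\,\mathbb E[u(y+sZ)Z]$ is the mean of $\nabla u$ over the ball of radius $s$ around $y$ (Flaxman et al., 2005). Hence
$$\hat V_t=V_t(Y_t)+U_t+O(\delta),\qquad\|U_t\|\le C_0H^{1/4}, \tag{4}$$
where $(U_t)$ is a martingale difference sequence. In a game, conditioning first on the other players' directions gives (4) with $V^i(Y_t)$ evaluated at the joint pivot.

Define the *scale* of a phase as $\tau=K/\eta=\ell\sqrt{KH}$. Within an epoch, successive scales grow by the factor $\sqrt2$. A block length $K$ is doubled only after two blocks have been played and some delay has exceeded $K$. Up to round $T$, therefore,
$$K\le\bar K:=\min\{H,\max\{\sqrt H,2\bar d_T\}\}. \tag{5}$$

In the analysis we define $g_a$ and $W_{a+1}$ for every completely played block, whether or not its rewards have arrived, and we put $g_0=0$. Nonexpansiveness of $\Pi$ gives
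$$\langle g_a,p-W_a\rangle\le\frac{\|W_a-p\|^2-\|W_{a+1}-p\|^2}{2\eta}+\frac\eta2\|g_a\|^2$$
and $\|W_a-W_{a-1}\|\le\eta\|g_{a-1}\|$. It follows that, for every $p\in\mathcal X$,
$$\sum_{t\in\text{block }a}\langle\hat V_t,p-Y_t\rangle\le\frac\tau2\big(\|W_a-p\|^2-\|W_{a+1}-p\|^2\big)+K\eta\big(\|g_a\|^2+\|g_{a-1}\|^2\big). \tag{6}$$

*Proof of Theorem 2(a).* PACT prescribes feasible actions whatever rewards it receives, so its rounds cost $O(\sqrt T)$. In the other rounds, concavity gives
$$u_t(p)-u_t(X_t)\le\langle V_t(Y_t),p-Y_t\rangle+C_0\delta.$$

Fix an epoch. When a block starts, it is already determined whether it will be completed before the epoch and the horizon end. The noise terms over complete blocks thus have mean zero. Since $K\ge\sqrt H$, (4) bounds the conditional mean of $\|g_a\|^2$ at the start of the block by $C_0$.

Now sum (6) over the complete blocks. The telescoping terms contribute at most $C_0\ell\sqrt{\bar KH}$, because the scales grow geometrically. The remaining terms contribute at most $C_0\sqrt{\bar KH}$ in expectation. There is at most one incomplete block, which costs at most $C_0\bar K$. The $O(\delta)$ terms cost at most $C_0H^{3/4}$.

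If $\kappa>0$, all but the last $\min\{H,\bar d_T+2H^{3/4}\}$ rounds of the resting period lie in an initial run of blocks that were received without triggering the phases. On these blocks, $\langle\hat V_t,p-c\rangle$ averages at most $\kappa$. By Doob's inequality, the largest partial sum of $(U_t)$ in the epoch has expected norm at most $C_0H^{3/4}$. The resting period therefore costs at most $\kappa$ per round, plus $C_0(H^{3/4}+\sqrt{H\bar d_T})$.

Finally, $\sqrt{\bar KH}\le H^{3/4}+\sqrt{2H\bar d_T}$. Summing over the epochs with $H\le16T$ proves the bound. ∎

## Appendix D. Convergence to Nash equilibrium

*Proof of Theorem 1.* Let $M$ be the set of players who move infinitely often, and let $I$ be the set of the others. By (P1), $B_\infty^M$ is a single point $z_*$.

We first show that
$$F^M(x)=0\qquad\text{for all }x\in B_\infty. \tag{7}$$
Let $i\in M$, and let $C\ni i$ be a team with box $Q^C$. By Lemma B.2, $F^C(\cdot,x^{-C})$ has a zero in $Q^C$. Since $x^C\in Q^C$, we get $|F^i(x)|\le\operatorname{diam}Q^C$. By (P1), these diameters tend to zero along the successive teams of $i$. This proves (7).

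Suppose that $I\ne\varnothing$. Its members' final teams partition $I$, and their final windows form the box $P^I=B_\infty^I$. Put $\Phi=F^I(\cdot,z_*)$ on $P^I$. Let $R=\prod_CR^C$, where $C$ ranges over these teams and $R^C$ comes from Lemma B.2.

*The pair $(\Phi,R)$ is good.* Fix $x_0\in P^I$ and consider the homotopy with components
$$\Phi^C\big(x^C,\,(1-\theta)x^{I\setminus C}+\theta x_0^{I\setminus C}\big),\qquad 0\le\theta\le1.$$
At a point of $\partial R$, some $x^C$ lies in $\partial R^C$, so the corresponding component is nonzero. At $\theta=1$, the map is a Cartesian product of maps of nonzero degree. Thus $\deg(\Phi,R)\ne0$. By (7), each zero $x$ of $\Phi$ gives an equilibrium $(x,z_*)$, so the zero set is totally disconnected.

*Some coalition has a further proposal.* Let $S$ be a strongly connected component of $\Gamma_0(\Phi,P^I)$ with no incoming edge. By Lemma B.2 and (V2), $S$ is a union of final teams. Moreover, $\Phi^S(x)=f(x^S)$ for some continuous $f$ on $P^S$, and $\Gamma_0(f,P^S)$ is strongly connected.

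There is a good pair $(f,A)$ with $A\subseteq P^S$: take $A=R$ if $S=I$, and use Lemma A.4 otherwise. Proposition A.5 then gives an arrangement that is viable for $f$ and satisfies (P1).

By Lemma A.2(i), choose a rational $\epsilon>0$ such that this arrangement is $5\epsilon$-viable for $f$ and $\Gamma_{5\epsilon}(f,P^S)$ is strongly connected. Choose a rational polynomial map $\varphi$ within $\epsilon/2$ of $f$ on $P^S$. By Lemma A.2(ii), these data form a proposal $\pi$.

*This proposal passes.* Let $m$ be so large that no member of $I$ moves after stage $m$ begins. For $i\in S$ and $x\in\Omega$ with $x^S\in P^S$, (2) gives
$$|\hat F_m^i(x)-\varphi^i(x^S)|\le2h_m+\operatorname{diam}B_m^M+\epsilon/2,$$
where the diameter is $0$ if $M=\varnothing$. For large $m$, the right side is at most $\epsilon-2h_m$. Since $\pi=\pi_m$ for infinitely many $m$, one of these ballots passes. By Lemma B.1, the members of $S$ move again, a contradiction.

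Hence $I=\varnothing$. By (7), $B_\infty$ consists of a single equilibrium $x_*$. By Lemma A.1, every profile played in stage $k$ is within $h_k$ of $\Pi(B_k)$. Play therefore converges to $x_*$. ∎

We turn to anchored PACT. Its PACT rounds form a run of PACT with finite delays, so the anchors converge to an equilibrium $x_*$ by Theorem 1.

An epoch contains at most $H^2=256^\ell$ intervals. By (4), the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the following holds almost surely for all large $\ell$, all players $i$ and all intervals $J$ of epoch $\ell$:
$$\Big\|\sum_{t\in J}U_t^i\Big\|\le C_0H^{1/4}\sqrt{\ell|J|}. \tag{8}$$
Under (VS), $x_*$ is deterministic, and the same bound holds for $|\sum_{t\in J}\langle U_t^i,x_*^i-Y_t^i\rangle|$. We work on this event. Let $\tau_t^i$ be the scale of player $i$ in round $t$, and put $e_t^i=\frac12\|Y_t^i-x_*^i\|^2$.

**Lemma D.1.** *Assume (VS) and $\kappa=0$. There is a sequence $\xi_\ell\to0$ such that, for every interval $J=[s,t]$ within one phase of player $i$ in a sufficiently late epoch $\ell$,*
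$$\sum_{v\in J}\langle V^i(Y_v),x_*^i-Y_v^i\rangle\le\tau_s^ie_s^i-\tau_t^ie_t^i+\xi_\ell(\tau_t^i+|J|). \tag{9}$$
*If the anchors converge to $x_*$, the same holds for every interval within the epoch.*

*Proof.* By (4) and (8), $\|g_a\|^2\le C_0(1+\ell\sqrt H/K)$. Hence
$$\eta\|g_a\|^2\le C_0(\ell^{-1}+K^{-1/2})=o(1)$$
uniformly over the epoch. Since $\eta\le1$, we also have $\|W_{a+1}-W_a\|=o(1)$.

Sum (6), with $p=x_*^i$, over the complete blocks inside $J$. The errors in passing to (9) are as follows.

- The squared-gradient terms and the bias contribute $o(|J|)$.
- Replacing the first and last iterates by $Y_s^i$ and $Y_t^i$ costs $o(\tau)$, since each is at most two updates away. If $J$ contains no complete block, then $e_s^i-e_t^i=o(1)$ directly.
- The at most $2K$ leftover rounds cost $O(K)=O(\tau/\ell)$.
- The noise contributes at most $C_0H^{1/4}\sqrt{\ell|J|}$. This is $o(\tau+|J|)$, because $\tau+|J|\ge2H^{3/8}\sqrt{|J|}$.

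This proves (9) within a phase. For a general interval, add these inequalities over the phases that it meets. Each phase after the first starts at the anchor, where $e^i=o(1)$, and the scales sum to $O(\tau_t^i)$. ∎

**Lemma D.2.** *Assume (VS) and $\kappa=0$, and suppose that the anchors converge to $x_*$. For every $\rho>0$ there is $\rho'>0$ such that the following holds in all late epochs. If $\|Y_t^i-x_*^i\|\ge\rho$, then some player $j$ and some round $v\le t$ of the same epoch satisfy*
$$\tau_v^j>\tau_t^i\qquad\text{and}\qquad\|Y_v^j-x_*^j\|\ge\rho'.$$

*Proof.* Put $\sigma^2=\frac12\rho^2\min_j\lambda^j$. By compactness, there is $\mu>0$ with $\Psi(x)\ge\mu$ whenever $\|x-x_*\|\ge\sigma$. Let $G$ bound all $\|V^j\|$, and set $\rho'=\mu/(4G)$. Consider an epoch whose joint anchor is within $\sigma$ of $x_*$ and for which $\xi_\ell<\min\{\mu/4,\sigma^2/2\}$.

Suppose the claim fails for $(i,t)$, and write $\tau=\tau_t^i$. Let $s<t$ be the last round of the epoch before $t$ with $\|Y_s-x_*\|\le\sigma$, and let $J=[s,t]$. Then
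$$\sum_{v\in J}\Psi(Y_v)\ge\mu(|J|-1)\ge\mu|J|/2.$$

For each player $j$, the rounds of $J$ with $\tau_v^j\le\tau$ form an initial segment, to which we apply (9). In the remaining rounds, $\|Y_v^j-x_*^j\|<\rho'$, so each contributes at most $G\rho'$. For player $i$, the segment is all of $J$, and we keep the term $-\tau e_t^i\le-\tau\rho^2/2$. Weighting by $\lambda^j$ and summing gives
$$\sum_{v\in J}\Psi(Y_v)\le\tau\Big(\frac{\sigma^2}2+\xi_\ell-\frac{\lambda^i\rho^2}2\Big)+(\xi_\ell+G\rho')|J|<\frac{\mu|J|}2,$$
a contradiction. ∎

*Proof of Theorem 2(b).* Fix $\rho>0$, and suppose that some player's pivot is at least $\rho$ from equilibrium in a sufficiently late epoch. Apply Lemma D.2 $N$ times, with thresholds $\rho,\rho',\rho'',\dots$. This gives $N+1$ player–round pairs with nonincreasing rounds and strictly increasing scales. Some player occurs twice, which is impossible because a player's scale never decreases within an epoch. Thus $Y_t\to x_*$. Since $\|X_t-Y_t\|=O(\delta)$ and the PACT actions also converge, the whole sequence of play converges. ∎

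*Proof of Theorem 2(c).* Until the first player stops resting in an epoch, all pivots equal their anchors. By (4) and (8), every block of player $i$ completed by then has mean
$$g=V^i(c)+O\big(\delta+\sqrt\ell\,H^{-1/8}\big)=V^i(x_*)+o(1).$$
Since $x_*$ is an equilibrium and $c\to x_*$, we get $\max_{p\in\mathcal X^i}\langle g,p-c^i\rangle=o(1)<\kappa$. In all late epochs, therefore, nobody stops resting, and play stays within $O(\delta)$ of the anchors. ∎

*Proof of Corollary 3.* The regret proof does not depend on how the anchors are chosen. Under the stated delay condition, (5) gives $\tau=o(H)$ uniformly over the players and phases of an epoch. The single-phase form of (9) makes no assumption on the anchors. Summing it over phases, and over players with weights $\lambda^i$, gives $\sum_t\Psi(Y_t)=o(H)$ over the epoch.

By (VS) and compactness, the fraction of pivots outside any fixed neighborhood of $x_*$ tends to zero. The mean pivots, and hence the anchors, converge to $x_*$. The proof of Theorem 2(b) now applies. ∎
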